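# Which Quantizers Preserve the Order of Mutual Information in Gaussian Graphical Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**—When every variable of a tree-structured Gaussian graphical model is replaced by its sign, the pairwise mutual informations keep their order, and the Chow–Liu algorithm still finds the tree. We ask what happens under other encoders shared by all machines. For block encoders, no order survives. Every continuous nonnegative function of the correlation that vanishes at zero is, to any accuracy, the mutual information between the messages. Conditional informations can be controlled as well, so a generic Gaussian tree can be compressed into data that imitate any prescribed graph. We then determine three limits of this phenomenon. For correlations $0<\rho<\tau<1$, three-level scalar quantizers can reverse the two informations by an unbounded factor if and only if $\rho>\tau/\sqrt{2+\tau}$. With $L$ equiprobable levels, the largest factor is $\Theta(\sqrt L/\ln L)$. Finally, Rényi information of order $s$ keeps its order under all encoders with $L\ge3$ levels if and only if $s\in\{2,3,\dots\}$ or $s\ge L-1$.

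**Index Terms**—Structure learning, Chow–Liu algorithm, quantization, mutual information, Gaussian graphical model.

## 1 Introduction

Data are often compressed where they are collected and analyzed elsewhere. Many structure learning algorithms work by comparing mutual informations. Compression lowers these quantities, but this need not mislead the algorithm as long as their order is retained.

Tavassolipour, Motahari and Manzuri Shalmani [1] use this observation to learn a tree-structured Gaussian graphical model (GGM) whose variables are stored on different machines. Their model allows any block encoder, provided that all machines use the same one. They prove that the sign function preserves the order of mutual information. Consequently, the Chow–Liu algorithm [2] recovers the tree from signs, although the signs need not form a Markov tree.

In this paper we ask how far this property extends. There is reason to expect it for every encoder. All variables have the same marginal law and are treated identically. Moreover, the joint probability matrix of two messages grows with a positive correlation in the positive semidefinite order. In particular, the probability that the messages agree always increases, and so does their $\chi^2$ information.

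Shannon information turns out to obey no such rule. Our main result is that a common block encoder can make it an essentially arbitrary function of the correlation. The Chow–Liu algorithm can then be made to return any chosen tree, and that tree fits the compressed data almost perfectly. We also determine how much order survives with a limited alphabet, and which Rényi informations are safe to use.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 treats block encoders, Section 5 treats a fixed number of levels, and Section 6 treats Rényi information. Section 7 lists the remaining questions.

## 2 Related Work

### 2.1 Structure Learning

For unquantized Gaussian trees, Tan et al. [3] derived error exponents, and Wang et al. [4] obtained optimal sample complexities. The sign method of [1] was extended to sparse graphs in [5]. Casanellas et al. [6] characterized when the Chow–Liu algorithm is consistent for noisy Ising and Gaussian trees. There, failure comes from unequal noise levels at different nodes, and equal levels are harmless in their symmetric models. In our setting every node is processed in the same way.

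### 2.2 Monotonicity and Positivity of Information Measures

Tenzer and Elidan [7] proved that mutual information is monotone in the dependence parameter for many copula families, with total positivity as a main tool. Proposition 1 below adapts this idea to interval quantizers, and we claim no novelty for its method.

Theorem 4 rests on the theorem of FitzGerald and Horn on entrywise matrix powers [8], [9] and adapts their counterexample. Related distinctions between information measures occur elsewhere. Matrices of pairwise Shannon informations need not be positive semidefinite [10], and Robertson [11] studies which $f$-informations have this property. Rényi reflected entropies are monotone for integer orders at least two but not for orders below two [12].

The messages in Section 4 imitate a pairwise independent network in the sense of [13]. Section 5.3 uses points and lines over a finite field, a classical source of examples in information theory [14]. To our knowledge, Theorems 1–4 are new.

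## 3 Problem Statement and Main Results

Let $(x_1,\dots,x_d)$ be a centered Gaussian vector with unit variances and correlations $\rho_{jl}$. In a tree-structured GGM, every edge has $0<|\rho_{jl}|<1$, and any other correlation is the product of the edge correlations along the connecting path. Machine $j$ observes coordinate $j$ of i.i.d. samples.

An *encoder* with block length $k$ and $L\ge2$ levels is a measurable map $\psi:\mathbb R^k\to\{1,\dots,L\}$ whose labels have probabilities $\mu_a>0$. It is a *per-symbol quantizer* if $k=1$, and *equiprobable* if $\mu_a=1/L$. All machines apply $\psi$ to successive blocks, and $u_j$ denotes the message of machine $j$ for one block. The Chow–Liu algorithm returns a maximum weight spanning tree for the empirical mutual informations of the messages.

Let $x,y\in\mathbb R^k$ consist of $k$ independent standard normal pairs with correlation $\rho$. Define

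$$
P_{ab}(\rho)=\Pr(\psi(x)=a,\ \psi(y)=b),\qquad K_{ab}(\rho)=\frac{P_{ab}(\rho)}{\mu_a\mu_b}-1 .
$$

The mutual information of the two messages, in nats, is

$$
I_\psi(\rho)=\sum_{a,b}\mu_a\mu_b\,\varphi(K_{ab}(\rho)),\qquad \varphi(z)=(1+z)\ln(1+z)-z\ge0. \tag{1}
$$

**Definition 1.** The encoder $\psi$ is *order preserving* if $I_\psi$ is strictly increasing on $[0,1)$. An *inversion* is a pair $0<\rho<\tau<1$ with $I_\psi(\rho)>I_\psi(\tau)$.

Suppose that $\psi$ is order preserving and the correlations are positive. Then every non-edge is lighter than each edge on its path, so the algorithm is consistent. Given an inversion, consider instead the three-node chain with correlations $\tau$ and $\rho/\tau$. Its non-edge outweighs a true edge, and the error probability tends to one.

**Lemma 1.** We have $K(\rho)=\sum_{i\ge1}\rho^iK^{[i]}$ on $(-1,1)$, with every $K^{[i]}$ positive semidefinite. Hence $0\preceq K(\rho)\preceq K(\tau)$ for $0\le\rho\le\tau<1$. Each $K_{aa}$ is strictly increasing on $[0,1)$.

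*Proof.* Write $f^{[i]}$ for the degree-$i$ part of the Hermite expansion of $f$. Mehler's formula states that

$$
\langle f,g\rangle_\rho:=\mathbb E[f(x)g(y)]=\sum_{i\ge0}\rho^i\,\mathbb E[f^{[i]}(x)g^{[i]}(x)]. \tag{2}
$$

The functions $f_a=\mathbb 1\{\psi=a\}/\mu_a-1$ are nonzero, have mean zero, and satisfy $K_{ab}(\rho)=\langle f_a,f_b\rangle_\rho$. Each $K^{[i]}$ is therefore a Gram matrix. ∎

We will use the elementary bounds

$$
\varphi(z)\le\min\{z^2,\ 2|z|\ln(1+|z|),\ 3|z|^{4/3}\}\quad(z\ge-1),\qquad
\varphi(z)\ge\tfrac13\min\{z^2,z\}\quad(z\ge0). \tag{3}
$$

They follow from $\varphi(z)\le z^2$ and, for $z\ge0$, from $z^2/(2+2z/3)\le\varphi(z)\le z\ln(1+z)\le3z^{4/3}$.

### 3.1 Main Results

**Block encoders.** Theorem 1 shows that $I_\psi$ can have any shape, despite Lemma 1. It also prescribes all conditional mutual informations among the messages.

**A fixed number of levels.** Theorem 2 finds exactly the pairs of correlations at which per-symbol inversions can be arbitrarily severe. Theorem 3 finds the order of the worst equiprobable inversion.

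**Rényi weights.** Theorem 4 classifies the orders and alphabet sizes for which every encoder is safe. For Shannon information, this happens only when $L=2$.

## 4 Structure Learning with Block Encoders

**Theorem 1.** Fix $d\ge2$, $\beta\in(0,1)$, $\varepsilon>0$, and a continuous $F:[-1,1]\to[0,\infty)$ with $F(0)=0$. There is a deterministic encoder, depending only on the signs of its inputs, with the following property. For every centered Gaussian vector with unit variances and $|\rho_{jl}|\le\beta$ for $j\ne l$, and all disjoint $\mathcal A,\mathcal B,\mathcal C\subseteq\{1,\dots,d\}$,

$$
\Big|\,I(u_{\mathcal A};u_{\mathcal B}\mid u_{\mathcal C})-\sum_{j\in\mathcal A,\ l\in\mathcal B}F(\rho_{jl})\Big|\le\varepsilon. \tag{4}
$$

In particular, $|I_\psi-F|\le\varepsilon$ on $[-\beta,\beta]$.

Two *different* functions of correlated data can have a correlation of any polynomial shape. We therefore let each machine choose one of two roles at random. The difficulty is to ensure that machines with the same role share almost no information. We first allow private randomness and remove it at the end.

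### 4.1 The Row–Column Encoder

Let $r_{jl}=\frac2\pi\arcsin\rho_{jl}$ be the correlation of the signs of $x_j$ and $x_l$. Fix a polynomial $q(r)=\sum_{t=1}^Dq_tr^t$ and a number $\lambda>0$ with $\lambda D^2\max_t|q_t|\le1$.

A *cell* is a group of $D$ samples. In each cell, machine $j$ privately draws $t$ uniformly from $\{1,\dots,D\}$, and a sign $\xi$ with $\mathbb E[\xi\mid t]=\lambda D^2q_t$. It computes

$$
f_j=\prod_{i=1}^t\operatorname{sign}\big(x_j^{(i)}\big),\qquad g_j=\xi f_j .
$$

Both are fair signs. If two machines draw different values of $t$, some sample occurs in just one of their products, and the products are uncorrelated. Thus, for $j\ne l$,

$$
\mathbb E[f_jg_l]=\lambda q(r_{jl})=:c_{jl}. \tag{5}
$$

Arrange independent cells in a $2m\times2m$ array. Each machine draws a private *selector*. It consists of a fair choice between the roles "row" and "column", and a pair $e_j$ with one uniform element from each of $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$. The message is the selector together with $2m$ signs:

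- A row machine sends $\prod_{i\in e_j}f_j(i,h)$ for each column $h$.
- A column machine sends $\prod_{h\in e_j}g_j(i,h)$ for each row $i$.

Write $\mathrm{TC}(\mathcal A)=\sum_{j\in\mathcal A}H(u_j)-H(u_{\mathcal A})$ for the total correlation. Let $\kappa(z)=\frac12(\varphi(z)+\varphi(-z))=z^2/2+O(z^4)$.

**Lemma 2.** For every set $\mathcal A$ of machines,

$$
\mathrm{TC}(\mathcal A)=\frac12\sum_{\{j,l\}\subseteq\mathcal A}\kappa(c_{jl}^4)+O_d(1/m),
$$

where the implied constant depends only on $d$.

*Proof.* The selectors are independent. Given its selector, the signs of one machine are independent and fair. Hence $\mathrm{TC}(\mathcal A)=\mathbb E\Delta$, where $\Delta$ is $2m|\mathcal A|\ln2$ minus the entropy of all signs sent by $\mathcal A$, given the realized selectors.

Form two multigraphs on $\{1,\dots,2m\}$. The edges of the first are the pairs $e_j$ of the row machines in $\mathcal A$. The edges of the second are those of the column machines. We consider three situations.

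*One multigraph has a cycle*, possibly a repeated edge. A cycle of length $\ell\ge2$ has only $\ell$ vertices, so $\ell$ given edges form one with probability $O_d(m^{-\ell})$. This situation therefore has probability $O_d(m^{-2})$. In it, $0\le\Delta\le2md\ln2$.

*Both multigraphs are forests.* Call a sign of a row machine *active* if its column belongs to $e_l$ for some column machine $l\in\mathcal A$. Define active signs of column machines symmetrically. There are at most $2d^2$ active signs.

Any product of transmitted signs factors over the independent cells. Its mean is zero if some cell contributes exactly one factor. Suppose that the product contains an inactive sign, say that of a row machine at column $h$. No column machine uses this column. The row machines whose $h$-th signs occur in the product form a nonempty forest, which has a leaf $i$. Cell $(i,h)$ then contributes exactly one factor.

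Thus every product containing an inactive sign has mean zero. By Fourier inversion, the inactive signs are jointly uniform and independent of the active ones. It follows that $0\le\Delta\le2d^2\ln2$.

*Both forests are matchings.* This subcase has probability $1-O_d(1/m)$. The active signs now split into quadruples, one for each row machine $j$ and column machine $l$. That quadruple depends only on the cells $e_j\times e_l$. These sets of cells are disjoint, so the quadruples are independent.

Within a quadruple $(b_1,b_2,b_3,b_4)$, every nonempty proper subproduct leaves a cell with exactly one factor. The full product has mean $c_{jl}^4$ by (5). The law of the quadruple is therefore $\frac1{16}(1+c_{jl}^4b_1b_2b_3b_4)$, with entropy $4\ln2-\kappa(c_{jl}^4)$.

Let $\Delta_0$ be the sum of $\kappa(c_{jl}^4)$ over pairs in $\mathcal A$ with opposite roles. We have shown that $\Delta-\Delta_0$ is zero for matchings, $O_d(1)$ for other forests, and $O_d(m)$ when there is a cycle. Hence $\mathbb E\Delta=\mathbb E\Delta_0+O_d(1/m)$. Each pair has opposite roles with probability $1/2$, which gives the claim. ∎

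### 4.2 Prescribing the Mutual Information

*Proof of Theorem 1.* By the Weierstrass theorem, choose $q$ with $q(0)=0$ such that $q(r)^8$ is uniformly close to $F(\sin(\pi r/2))$ on $[-1,1]$. Concatenate $N$ independent copies of the row–column encoder with $\lambda=(4/N)^{1/8}$, which is admissible for large $N$. Total correlation is additive over the copies, so

$$
\mathrm{TC}(\mathcal A)=\sum_{\{j,l\}\subseteq\mathcal A}q(r_{jl})^8+O_{d,q}(1/N)+O_d(N/m).
$$

Choosing $q$, then $N$, then $m$, makes this as close as desired to $\sum_{\{j,l\}\subseteq\mathcal A}F(\rho_{jl})$, uniformly over all correlation matrices. Since

$$
I(u_{\mathcal A};u_{\mathcal B}\mid u_{\mathcal C})=\mathrm{TC}(\mathcal A\cup\mathcal B\cup\mathcal C)+\mathrm{TC}(\mathcal C)-\mathrm{TC}(\mathcal A\cup\mathcal C)-\mathrm{TC}(\mathcal B\cup\mathcal C),
$$

we obtain a randomized encoder satisfying (4) with error $\varepsilon/2$.

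The private randomness takes finitely many values. It can therefore be approximated in total variation using finitely many fair coins. Replace each coin by the product of the machine's signs on $N'$ fresh samples. For one coin position, the joint law of the $d$ coins has Fourier coefficients

$$
\Big(\mathbb E\prod_{j\in\mathcal S}\operatorname{sign}x_j\Big)^{N'},\qquad \emptyset\ne\mathcal S\subseteq\{1,\dots,d\}.
$$

The mean in parentheses has absolute value less than one. To see this, write the $x_j$ as linear forms in a standard Gaussian vector. Their zero hyperplanes are distinct because $|\rho_{jl}|<1$, and crossing exactly one hyperplane indexed by $\mathcal S$ flips the product.

This mean is also continuous on the compact set of admissible correlation matrices. Hence the coins converge to independent fair coins as $N'\to\infty$, uniformly on that set. They are independent of the samples in the arrays, and the message alphabet is fixed. Uniform continuity of entropy now gives (4). ∎

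**Corollary 1.** Consider a tree-structured GGM whose $\binom d2$ correlations are distinct, as they are for almost all edge weights. Let $\mathcal G$ be any graph on its nodes, and let $0<\varepsilon<1/2$. For some encoder, every $I(u_{\mathcal A};u_{\mathcal B}\mid u_{\mathcal C})$ is within $\varepsilon$ of the number of edges of $\mathcal G$ between $\mathcal A$ and $\mathcal B$.

If $\mathcal G$ is a tree, the Chow–Liu algorithm returns $\mathcal G$ with probability tending to one. Moreover, the law of the messages is within Kullback–Leibler divergence $d\varepsilon$ of a law that is Markov on $\mathcal G$.

*Proof.* The correlations are distinct and nonzero. We can thus choose $F(\rho_{jl})=1$ on the edges of $\mathcal G$ and $F(\rho_{jl})=0$ on the other pairs. A tree $\mathcal G$ is then the unique maximum weight spanning tree.

Root this tree and list parents before children. The divergence from the projection onto $\mathcal G$ is the sum, over non-root nodes, of the information between the node and its earlier non-parents, given its parent. Each term is at most $\varepsilon$. ∎

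## 5 Structure Learning with a Fixed Number of Levels

### 5.1 Interval and Randomized Quantizers

The equiprobable quantizer used in [1] has intervals as its cells. Such quantizers are safe.

**Proposition 1.** Every per-symbol quantizer whose cells are intervals is order preserving.

*Proof.* Let $t_1<\dots<t_{L-1}$ be the thresholds and $n_\rho$ the bivariate normal density. Plackett's identity [15] says that $\partial_\rho\Pr(x\le t,\,y\le t')=n_\rho(t,t')$. Summation by parts in $I_\psi'=\sum P'_{ab}\ln P_{ab}$ gives

$$
I_\psi'(\rho)=\sum_{a,b=1}^{L-1}n_\rho(t_a,t_b)\ln\frac{P_{ab}P_{a+1,b+1}}{P_{a,b+1}P_{a+1,b}} .
$$

For $\rho>0$, $x<x'$ and $y<y'$, we have $n_\rho(x,y)n_\rho(x',y')>n_\rho(x,y')n_\rho(x',y)$. Integrating over adjacent cells shows that every logarithm is positive. ∎

The next two lemmas show that finite unions of intervals are far more flexible.

**Lemma 3.** Let $W(a\mid x)$ be a randomized per-symbol quantizer, applied independently by each machine. There are deterministic quantizers with the same label probabilities whose matrices $P(\rho)$ converge to that of $W$ for every $|\rho|<1$. Their cells are finite unions of intervals.

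*Proof.* Let $\Phi$ be the normal distribution function. Split $N\Phi(x)=i+w$ and $N\Phi(y)=i'+w'$ into integer and fractional parts. The averages of the density of $(\Phi(x),\Phi(y))$ over an $N\times N$ grid converge to that density in $L^1$. Therefore, as $N\to\infty$,

$$
\big\|\operatorname{Law}(i,i',w,w')-\operatorname{Law}(i,i')\otimes\operatorname{Unif}[0,1)^2\big\|_{TV}\to0. \tag{6}
$$

Use $w$ as a uniform random number to draw a label from $\mathbb E[W(\cdot\mid x)\mid i]$. This preserves the label probabilities. These conditional expectations converge to $W$ in $L^1$, so (6) proves the claim. ∎

Now let $S$ be uniform on a finite set, let $T$ be an independent fair sign, and let $W(a\mid S,T)$ be a channel. Its *fine law* is the law of two independent uses with the same $(S,T)$. Its *coarse law* is the law of two independent uses with the same $S$ and independent copies of $T$.

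**Lemma 4.** For every such channel and every $\varepsilon>0$, there are a per-symbol quantizer with the same label probabilities and correlations $0<\rho<\tau<1$ such that $P(\rho)$ and $P(\tau)$ are within total variation $\varepsilon$ of the coarse and fine laws, respectively.

*Proof.* If $S$ has $M$ values, set $S=\lfloor M\Phi(x)\rfloor$. For a multiple $N$ of $M$, let $T$ indicate whether the fractional part of $N\Phi(x)$ exceeds $1/2$. These variables are independent and uniform.

Choose $\rho$ so close to one that both machines obtain the same $S$ with high probability. Next choose $N$ so large that, by (6), their signs $T$ are nearly independent of each other and of both values of $S$. Then choose $\tau>\rho$ so close to one that they obtain the same $(S,T)$ with high probability. Finally, apply Lemma 3. ∎

### 5.2 The Threshold for Unbounded Inversions

**Theorem 2.** Let $0<\rho<\tau<1$.

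(a) If $\rho>\tau/\sqrt{2+\tau}$, then $I_\psi(\rho)/I_\psi(\tau)$ is unbounded over three-level per-symbol quantizers.

(b) If $\rho\le\tau/\sqrt{2+\tau}$, then every $L$-level per-symbol quantizer satisfies $I_\psi(\rho)\le15L\,I_\psi(\tau)$.

Part (b) is proved in Appendix A.

*Proof of (a).* Put $\sigma=\rho^2/\tau$ and $\eta(r)=r/(1+r)$. The hypothesis is equivalent to $\eta(\sigma)>\eta(\tau)/2$. For large $t$, define

$$
f(x)=\frac{\mathbb 1\{x>t\}}{\Pr(x>t)}-1,\qquad J(r)=\langle f,f\rangle_r .
$$

At a fixed correlation $r\in(0,1)$, we have $\ln\Pr(x>t,\,y>t)\sim-t^2/(1+r)$. Hence

$$
\ln J(r)=(\eta(r)+o(1))\,t^2\qquad(t\to\infty). \tag{7}
$$

Let $\tilde f(x)=\mathbb E[f(y)\mid x]$ at correlation $\rho/\tau$, so that $\tilde f^{[i]}=(\rho/\tau)^if^{[i]}$. Set

$$
g=\tilde f-\frac{J(\rho)}{J(\tau)}f,\qquad V=J(\sigma)-\frac{J(\rho)^2}{J(\tau)} .
$$

The function $g$ is bounded and has mean zero. By (2),

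$$
\langle f,g\rangle_\tau=0,\qquad \langle f,g\rangle_\rho=\langle g,g\rangle_\tau=V. \tag{8}
$$

On $(0,1)$, $\eta$ is a strictly convex function of $\ln r$, so $2\eta(\rho)<\eta(\sigma)+\eta(\tau)$. Thus (7) gives $V\sim J(\sigma)$, and then

$$
\lambda:=\frac{V}{\sqrt{\varphi(J(\tau))}}=\exp\Big\{\big(\eta(\sigma)-\tfrac12\eta(\tau)+o(1)\big)t^2\Big\}\to\infty .
$$

Fix a large $t$. For small $\delta>0$, define a randomized quantizer with labels $0,+1,-1$ by

$$
W(0\mid x)=\lambda\delta^2(1+f(x)),\qquad W(\pm1\mid x)=\tfrac12\big(1-W(0\mid x)\pm\delta g(x)\big).
$$

Then $\mu_0=\lambda\delta^2$. For $a,b\in\{\pm1\}$,

$$
K_{00}(r)=J(r),\quad K_{0a}(r)=a\delta\langle f,g\rangle_r+O(\delta^2),\quad K_{ab}(r)=ab\,\delta^2\langle g,g\rangle_r+O(\delta^3).
$$

Substituting into (1), with $\varphi(z)=z^2/2+O(z^3)$, gives

$$
\lim_{\delta\to0}\delta^{-4}I_W(r)=\lambda^2\varphi(J(r))+\lambda\langle f,g\rangle_r^2+\tfrac12\langle g,g\rangle_r^2 .
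$$

By (8), this limit equals $\frac32V^2$ at $r=\tau$ and is at least $\lambda V^2$ at $r=\rho$. The limiting ratio is at least $2\lambda/3$, which is unbounded in $t$. Lemma 3 removes the randomization. ∎

**Remark 1.** Consider any Gaussian tree with $d\ge3$, positive correlations, and one edge of correlation at least $1/\sqrt2$. Apply (a) with $\tau$ the correlation of an adjacent edge and $\rho$ the product of the two. Some three-level quantizer then makes the Chow–Liu algorithm fail on this model with probability tending to one.

### 5.3 Equiprobable Levels

The preceding construction uses a rare label. Let $\Gamma(L)$ be the supremum of $I_\psi(\rho)/I_\psi(\tau)$ over all $0<\rho<\tau<1$ and all *equiprobable* $L$-level encoders, of any block length.

**Theorem 3.** For $L\ge9$,

$$
\frac2{81}\,\frac{\sqrt L}{\ln L}\ \le\ \Gamma(L)\ \le\ \frac{4L}{\varphi(\sqrt{2L})}=(4\sqrt2+o(1))\frac{\sqrt L}{\ln L}.
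$$

The lower bound already holds for per-symbol quantizers.

*Proof. Upper bound.* For $L\times L$ matrices, write $[X,Y]=L^{-2}\sum_{a,b}X_{ab}Y_{ab}$. Put

$$
K=K(\rho),\qquad G_{ab}=\operatorname{sign}(K_{ab})\ln(1+|K_{ab}|),\qquad Z=[K,G].
$$

Then $[G,G]\le Z$, and $I_\psi(\rho)\le2Z$ by (3). Each row of $K$ sums to zero and has entries at least $-1$. Since $\ln(1+z)\le\sqrt z$ for $z\ge0$,

$$
\sum_bG_{ab}^2\le\sum_b|K_{ab}|\le2L=:M^2 .
$$

Let $B=(G^2)^{1/2}$ be the matrix absolute value of $G$. Because $B^2=G^2$, corresponding rows of $B$ and $G$ have equal norms. Thus $|B_{ab}|\le M$ and $[B,B]\le Z$. Also $B\succeq0$ and $B\succeq G$, so Lemma 1 gives

$$
[K(\tau),B]\ge[K,B]\ge Z .
$$

Apply Young's inequality $\varphi(z)\ge zy-(e^y-1-y)$ entrywise, with $z=K_{ab}(\tau)$ and $y=\lambda B_{ab}$ for $\lambda>0$. The function $(e^y-1-y)/y^2$ is increasing, so

$$
I_\psi(\tau)\ge\lambda Z-\frac{e^{\lambda M}-1-\lambda M}{M^2}\,Z .
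$$

At $\lambda=\ln(1+M)/M$, the right side equals $Z\varphi(M)/M^2$. This proves the upper bound.

*Lower bound.* By Bertrand's postulate, there is an odd prime $p\in[\sqrt L/2,\sqrt L]$. Let $S=(s_1,s_2)$ be uniform on $\mathbb F_p^2$. Consider the channel that draws $a\in\mathbb F_p$ uniformly and outputs $(a,b)$, where

$$
b=\begin{cases}as_1+s_2,&T=+1,\\ as_1+s_1^2-s_2,&T=-1.\end{cases}
$$

Its output is uniform on $\mathbb F_p^2$. Let $(a,b)$ and $(a',b')$ be two outputs. Under the fine law, $b$ and $b'$ are independent and uniform when $a\ne a'$, and equal otherwise. The mutual information is therefore $(\ln p)/p$.

Consider the event that $a\ne a'$ and $(a+a')^2+4(b+b')$ is a nonsquare. Under both the fine law and the product law, it has probability $\omega=(p-1)^2/(2p^2)\ge2/9$. When the two values of $T$ differ, the event is impossible, because

$$
(a+a')^2+4(b+b')=(a+a'+2s_1)^2 .
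$$

Its probability under the coarse law is thus $\omega/2$. By Pinsker's inequality, the coarse mutual information is at least $\omega^2/2\ge2/81$.

To obtain exactly $L$ equiprobable labels, replace the output, with probability $1-p^2/L$, by a uniform choice among $L-p^2$ dummy labels. By (1), this multiplies both informations by $(p^2/L)^2$. Lemma 4 now yields $\Gamma(L)\ge\frac2{81}\,p/\ln p\ge\frac2{81}\sqrt L/\ln L$. ∎

## 6 Structure Learning with Rényi Information

The central machine may use other edge weights. For $s>0$ with $s\ne1$, the Rényi divergence of $P(\rho)$ from the product of its marginals is

$$
I_{\psi,s}(\rho)=\frac1{s-1}\ln\sum_{a,b}\mu_a\mu_b\,(1+K_{ab}(\rho))^s .
$$

We set $I_{\psi,1}=I_\psi$.

**Theorem 4.** Fix $L\ge2$ and $s>0$. The function $I_{\psi,s}$ is strictly increasing on $[0,1)$ for every $L$-level encoder, of every block length, if and only if

$$
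L=2,\qquad\text{or}\qquad s\in\{2,3,\dots\},\qquad\text{or}\qquad s\ge L-1 .
$$

In all other cases, some equiprobable per-symbol quantizer has $I_{\psi,s}(\rho)>I_{\psi,s}(\tau)$ for some $0<\rho<\tau<1$.

*Proof.* Let $\Lambda(t)=t^s/(s(s-1))$, or $\Lambda(t)=t\ln t$ when $s=1$. Then $\Lambda''(t)=t^{s-2}$, and $I_{\psi,s}$ is a strictly increasing function of $\sum\mu_a\mu_b\Lambda(1+K_{ab})$.

*Sufficiency.* If $L=2$, the marginal constraints make $K(\rho)$ equal to $K_{11}(\rho)$ times a fixed matrix. The sum above is strictly convex in $K_{11}$, with zero derivative at zero. The claim follows from Lemma 1.

For $L\ge3$ we use the following result [8, Theorem 2.4], also stated in [9, Theorem 3.1]. If $X\succeq Y\succeq0$ are $L\times L$ matrices with nonnegative entries, and $s$ is a positive integer or $s\ge L-1$, then their entrywise powers satisfy $X^{\circ s}\succeq Y^{\circ s}$.

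Apply it to $X_{ab}=1+K_{ab}(\tau)$ and $Y_{ab}=1+K_{ab}(\rho)$, and evaluate the quadratic forms at $\mu$. Since $s\ge2$ here, $I_{\psi,s}$ is nondecreasing. It is also real analytic and nonconstant, so it is strictly increasing.

*Necessity.* Suppose that $L\ge3$, $s<L-1$ and $s\notin\{2,3,\dots\}$. Let $m$ be the least integer with $m\ge2$ and $m>s$. Then $m\le L-1$. The coefficient of $z^m$ in the Taylor series of $\Lambda'(1+z)$ is

$$
c_m=\frac1{m!}\prod_{i=2}^m(s-i)<0 .
$$

Choose distinct reals $\xi_1,\dots,\xi_L$ with sum zero. Their Vandermonde matrix is invertible, so there is a vector $v$ with $\sum_av_a\xi_a^i=0$ for $0\le i<m$ and $\sum_av_a\xi_a^m=1$. For fair signs $S,T$ and small $\epsilon,\delta>0$, define

$$
W(a\mid S,T)=\frac1L\big(1+\sqrt\epsilon\,S\xi_a+\sqrt\delta\,Tv_a\big).
$$

The labels are equiprobable. The coarse law has $K_{ab}=\epsilon\xi_a\xi_b$, and the fine law has $K_{ab}=\epsilon\xi_a\xi_b+\delta v_av_b$. Moreover,

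$$
\frac{d}{d\delta}\Big|_{\delta=0}\sum_{a,b}\Lambda(1+\epsilon\xi_a\xi_b+\delta v_av_b)
=\sum_{a,b}v_av_b\Lambda'(1+\epsilon\xi_a\xi_b)=c_m\epsilon^m+O(\epsilon^{m+1}).
$$

This is negative for small $\epsilon$. For sufficiently small $\delta$, the fine law therefore has strictly less information than the coarse law. Lemma 4 completes the proof. ∎

**Remark 2.** For trees with positive correlations, order-two weights are thus consistent under *every* encoder, including those of Corollary 1. The same is true of the empirical frequency with which two messages agree. Indeed, $\theta(\rho)=\sum_aP_{aa}(\rho)$ is a nonconstant power series with nonnegative coefficients. If the edge correlations lie in $[\alpha,\beta]\subset(0,1)$, each edge exceeds every non-edge whose path contains it by at least $h=\theta(\alpha)-\theta(\alpha\beta)>0$. The Hoeffding argument of [1, Theorem 1] then bounds the error probability from $n$ blocks by $d^3e^{-nh^2/2}$. The gap $h$ depends on the encoder and may be very small.

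## 7 Conclusion

The sign function is order preserving for two separate reasons: it has two levels, and its cells are intervals. Without these properties, using a common encoder gives no such guarantee. Three levels already allow unbounded inversions, and block encoders can imitate any graph. Rényi information of integer order at least two keeps the order of positive correlations under all encoders.

Our counterexamples are worst-case constructions, and we have not optimized their block lengths or numbers of intervals. It remains open whether vector quantizers with convex cells, such as nearest-neighbor quantizers, are always order preserving. We also do not know whether Theorem 2(b) holds for block encoders with a constant independent of the block length.

## Appendix A: Proof of Theorem 2(b)

In this appendix, put $\sigma=\tau/(2+\tau)<1/3$. Then $\rho^2\le\tau\sigma$, $\tau=2\sigma/(1-\sigma)$, and $2\eta(\sigma)=\eta(\tau)$. We first prove that every label $b$ satisfies

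$$
(1+K_{bb}(\sigma))^2\le2\,(1+K_{bb}(\tau)). \tag{9}
$$

The density of an $r$-correlated normal pair, relative to an independent pair, is

$$
M_r(x,y)=e^{\eta(r)(x^2+y^2)/2}\,k_r(x-y),\qquad k_r(z)=\frac{e^{-z^2/(2v_r)}}{\sqrt{1-r^2}},\qquad v_r=\frac{1-r^2}r .
$$

Let $\nu$ be the law of $x$ given $\psi(x)=b$. Then $1+K_{bb}(r)=\iint M_r\,d\nu\,d\nu$. The measure $d\tilde\nu=e^{\eta(\tau)x^2/2}d\nu$ is finite, because $\eta(\tau)<1$. By Jensen's inequality and $2\eta(\sigma)=\eta(\tau)$,

$$
(1+K_{bb}(\sigma))^2\le\iint k_\sigma(x-y)^2\,d\tilde\nu\,d\tilde\nu,\qquad 1+K_{bb}(\tau)=\iint k_\tau(x-y)\,d\tilde\nu\,d\tilde\nu .
$$

The Fourier transforms of $k_\sigma^2$ and $k_\tau$ at frequency $\zeta$ are, respectively,

$$
\sqrt{\frac{\pi}{\sigma(1-\sigma^2)}}\;e^{-v_\sigma\zeta^2/4}\qquad\text{and}\qquad\sqrt{\frac{2\pi}\tau}\;e^{-v_\tau\zeta^2/2}.
$$

We have $v_\sigma/2\ge(1-\sigma)/(2\sigma)=1/\tau\ge v_\tau$. The ratio of the two prefactors is $((1-\sigma)(1-\sigma^2))^{-1/2}<2$. Hence the first transform is everywhere at most twice the second. Integrating both against the squared modulus of the Fourier transform of $\tilde\nu$ proves (9).

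Now define $w_a=\min\{K_{aa}(\tau),\sqrt{K_{aa}(\tau)}\}$. Then $K_{bb}(\sigma)\le2w_b$. This follows from Lemma 1 if $K_{bb}(\tau)\le1$, and from (9) otherwise. Since $\rho^2\le\tau\sigma$, the Cauchy–Schwarz inequality in (2) gives

$$
K_{ab}(\rho)^2\le K_{aa}(\tau)K_{bb}(\sigma)\le2K_{aa}(\tau)\,w_b .
$$

By symmetry of $K$, we may assume $w_a\le w_b$. There are two cases.

- If $K_{aa}(\tau)\le1$, then (3) gives $\varphi(K_{ab}(\rho))\le K_{ab}(\rho)^2\le2w_aw_b$.
- Otherwise, $K_{ab}(\rho)^2\le2w_a^2w_b\le2(w_aw_b)^{3/2}$. Then (3) gives $\varphi(K_{ab}(\rho))\le3\cdot2^{2/3}w_aw_b\le5w_aw_b$.

Summing over $a,b$, and using Cauchy–Schwarz and the lower bound in (3), we obtain

$$
I_\psi(\rho)\le5\Big(\sum_a\mu_aw_a\Big)^2\le5L\sum_a\mu_a^2w_a^2\le15L\sum_a\mu_a^2\,\varphi(K_{aa}(\tau))\le15L\,I_\psi(\tau). \qquad∎
$$
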